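# Strong attractor patterns: a short proof for o(N) mean field equations and a counterexample for the full system

Claude

*Autonomous unpublished manuscript*

## Abstract

Edalat's main theorem on strong patterns says that the mean field equations of a Hopfield network with $N$ nodes and one multiply stored pattern have a solution with independent Gaussian overlaps, whenever four self-consistency conditions hold. Terms of order $o(1/\sqrt N)$ are neglected. We give a short proof of this statement, to that accuracy, for each fixed equation, and more generally for any $o(N)$ of the equations at once. The proof covers every degree, positive temperature, positive load and solution of the four conditions. The statement cannot be extended to all the equations at once: for every degree, including degree one, we give parameters at which that stronger reading is false. The square law for the capacity defined by the zero temperature self-consistency equation is unaffected.

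## 1 Introduction: Gaussian overlaps in the presence of a strong pattern

A pattern stored $d$ times in a Hopfield network [10] is called a strong pattern of degree $d$. Edalat and Mancinelli [7] proposed such patterns as models of attachment types and behavioural prototypes. Edalat [6] then studied the retrieval of one strong pattern among a number of simple patterns proportional to the network size. His main result [6, Theorem 4.2] gives the distribution of the overlaps in a solution of the mean field equations. It leads to a storage capacity more than $d^2$ times that of a simple pattern.

For $d=1$, the self-consistency conditions in that theorem are those found by Amit, Gutfreund and Sompolinsky [2] with the replica method. Their zero temperature form for one weighted pattern appears in [11]. Rigorous results on the Gibbs measure of the standard model include replica symmetry in restricted ranges of parameters [4, 16] and a recent formula for the free energy [1]. These concern a different object from the equations studied here.

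The approach in [6] follows a heuristic of Geszti [8] and Peretto [14], also presented in [9]. Nakanishi and Takayama [13] pointed out that Geszti's argument omits the Onsager reaction of the network on each node. The same reaction appears in Shiino and Fukai's analysis of analogue networks [15]. It therefore matters in what sense the equations are said to be solved.

There are two readings of [6, Theorem 4.2], and we settle both.

* If each fixed equation is to hold up to $o(1/\sqrt N)$, the theorem is true for all parameters. Theorem 3.1 proves this for any $o(N)$ equations simultaneously.
* If all the equations are to hold exactly, or to that accuracy uniformly, the theorem is false in general. We thus do not prove this reading, and Theorem 4.1 refutes it.

The only earlier argument we know of is that of [6], and our comparisons refer to its published main text rather than its supplement. It uses Lyapunov's theorem for triangular arrays and a strong law of large numbers with a rate of convergence. We instead condition on the patterns, which makes the crosstalk exactly Gaussian. Second moments and Taylor's formula then suffice, together with one use of the central limit theorem.

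The linearisation in a single overlap is the one in [8, 14, 6], and removing one pattern at a time is the idea of the cavity method [12]. Our law of large numbers uses a two-point argument familiar from random projections [5].

We need the central limit theorem only for random signs, in the following standard coupling form.

**Theorem 1.1** *Let $S=\sum_{i=1}^N a_i\varepsilon_i$, where the $\varepsilon_i$ are independent uniform signs, and let $U$ be an independent uniform variable on $(0,1)$. There is a measurable function $Z$ of $(a,\varepsilon,U)$ that has law $\mathcal N(0,1)$ for every $a$, with the following property. If $\max_i|a_i|\to0$ and $\sum_i a_i^2\to r$ as $N\to\infty$, then $S-\sqrt r\,Z\to0$ in probability.*

*Proof.* Let $H$ and $\Phi$ be the distribution functions of $S$ and of $\mathcal N(0,1)$. The variable $V=H(S-)+U\,(H(S)-H(S-))$ is uniform, and $S=H^{-1}(V)$ almost surely. Put $Z=\Phi^{-1}(V)$. By the central limit theorem, the quantile function $H^{-1}$ converges pointwise to $\sqrt r\,\Phi^{-1}$ [3, Sections 25 and 27]. $\square$

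## 2 Mean field theory

Fix a degree $d\ge1$ and an inverse temperature $0<\beta<\infty$. Let $\xi^1,\dots,\xi^p$ be independent and uniform in $\{-1,1\}^N$, with $p/N\to\alpha>0$. The pattern $\xi^1$ has degree $d$ and the others have degree one. The mean field equations [6, Equation (12)] for the overlaps $\mathbf m=(m_1,\dots,m_p)$ are

$$m_\nu=F_\nu(\mathbf m):=\frac1N\sum_{i=1}^N\xi_i^\nu\tanh\beta\Big(d\,\xi_i^1m_1+\sum_{\mu\ge2}\xi_i^\mu m_\mu\Big),\qquad 1\le\nu\le p. \tag{1}$$

For $u\in\mathbb R^N$ we write $\operatorname{Av}(u)=N^{-1}\sum_iu_i$. Products and functions of vectors are taken coordinatewise, and scalars are identified with constant vectors.

Put $\eta^\mu=\xi^1\xi^\mu$. Then $\eta^1=1$, while $\eta^2,\dots,\eta^p$ are again independent and uniform. Since $\tanh$ is odd,

$$F_\nu(\mathbf m)=\operatorname{Av}\Big(\eta^\nu\tanh\beta\Big(dm_1+\sum_{\mu\ge2}\eta^\mu m_\mu\Big)\Big). \tag{2}$$

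Let $z\sim\mathcal N(0,1)$ and $\varphi(u)=\tanh\beta(dm+u)$. The four conditions of [6] on the real numbers $m,s,q,r$ are

$$\begin{aligned}
&\text{(i)}\ \ m=\mathrm E\,\varphi(\sqrt{\alpha r}\,z), &&\text{(ii)}\ \ s=q-m^2,\\
&\text{(iii)}\ \ q=\mathrm E\,\varphi(\sqrt{\alpha r}\,z)^2, &&\text{(iv)}\ \ r=q/(1-C)^2,
\end{aligned} \tag{3}$$

where $C=\beta(1-q)$, and (iv) presupposes $C\ne1$. Since $\varphi'=\beta(1-\varphi^2)$, we have

$$\mathrm E\,\varphi'(\sqrt{\alpha r}\,z)=C>0,\qquad|\varphi'|\le\beta,\qquad|\varphi''|\le\beta^2. \tag{4}$$

The assertion of [6, Theorem 4.2] is that, under (3), Equations (1) have a solution with independent overlaps $m_1\sim\mathcal N(m,s/N)$ and $m_\nu\sim\mathcal N(0,r/N)$ for $\nu\ge2$. As $|F_\nu|<1$, this has to be understood asymptotically, and the convention in [6] is to neglect terms of order $o(1/\sqrt N)$.

All limits of random variables below are in probability. We write $X_\nu=o_P(N^{-1/2})$ for $\nu$ in a given set if, for every $\epsilon>0$, the maximum over that set of $\Pr(\sqrt N|X_\nu|>\epsilon)$ tends to zero.

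## 3 Solving the mean field equations: $o(N)$ equations at once

**Theorem 3.1** *Let $m,s,q,r$ satisfy (3), and let $K\subset\{2,\dots,p\}$ be a non-random set with $|K|=o(N)$. On an extension of the probability space of the patterns, there are independent variables $G_1\sim\mathcal N(m,s/N)$ and $G_\nu\sim\mathcal N(0,r/N)$ $(2\le\nu\le p)$, and a random vector $\mathbf m$, such that:*

*(a) $m_\nu=G_\nu$ for $\nu\in\{1\}\cup K$, and $m_\nu=G_\nu+o_P(N^{-1/2})$ for all other $\nu$;*

*(b) $F_1(\mathbf m)=m_1$ with probability tending to one;*

*(c) $F_\nu(\mathbf m)=m_\nu+o_P(N^{-1/2})$ for $\nu\in K$.*

Taking $K=\{2,\dots,\lfloor\sqrt N\rfloor\}$ gives a single sequence of vectors $\mathbf m$ that satisfies every fixed equation of (1) to the accuracy of [6]. This is the first reading in Section 1.

Let $J=\{2,\dots,p\}\setminus K$, so that $|J|/N\to\alpha$. We begin with two second moment computations.

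**Lemma 3.2** *Let $G_\mu\sim\mathcal N(0,r/N)$, $\mu\in J$, be independent of each other and of the patterns, and put $g=\sum_{\mu\in J}\eta^\mu G_\mu$. Let $f$ be bounded and continuous, and let $b\in\mathbb R^N$ be a function of the patterns with $\mathrm E\operatorname{Av}(b^2)=O(1)$. Then*

$$\operatorname{Av}(b\,f(g))-\operatorname{Av}(b)\,\mathrm Ef(\sqrt{\alpha r}\,z)\to0.$$

*Proof.* By subtracting a constant, assume $\mathrm Ef(\sqrt{\alpha r}\,z)=0$. Given the patterns, $g$ is a centred Gaussian vector whose coordinates have variance $r|J|/N\to\alpha r$. For $i\ne j$, the covariance $(r/N)\sum_{\mu\in J}\eta_i^\mu\eta_j^\mu$ has mean square $r^2|J|/N^2\to0$.

Hence the bounded variables $c_{ij}=\mathrm E(f(g_i)f(g_j)\mid\eta)$, which have the same law for all $i\ne j$, tend to zero for $i\neq j$. By Cauchy–Schwarz,

$$\mathrm E\big(\operatorname{Av}(bf(g))^2\mid\eta\big)=\frac1{N^2}\sum_{i,j}b_ib_jc_{ij}\le\operatorname{Av}(b^2)\Big(\frac1{N^2}\sum_{i,j}c_{ij}^2\Big)^{1/2}\to0.$$

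Chebyshev's inequality completes the proof. $\square$

**Lemma 3.3** *Let $(\eta^\mu,V_\mu)$ be $n$ independent pairs, with $\eta^\mu$ uniform in $\{-1,1\}^N$ and $\mathrm EV_\mu^2\le v/N$. The scalar $V_\mu$ may depend on $\eta^\mu$. Then*

$$\mathrm E\operatorname{Av}\Big(\Big(\sum_\mu\eta^\mu V_\mu\Big)^2\Big)\le v\Big(\frac nN+\frac{n^2}{N^2}\Big).$$

*Proof.* Each coordinate of the sum has variance at most $nv/N$. The variables $\eta_1^\mu,\dots,\eta_N^\mu$ are orthonormal, so Bessel's inequality gives $\|\mathrm E(\eta^\mu V_\mu)\|^2\le v/N$. The mean of the sum therefore has squared Euclidean norm at most $n^2v/N$. $\square$

*Proof of Theorem 3.1.* We draw the overlaps in $J$ at random, read off those in $K$ from the resulting field, and adjust one scalar to solve the first equation.

**Step 1: the Gaussian variables.** Take $G_1$ and $G_\mu$ $(\mu\in J)$ with the stated laws, independent of each other and of the patterns. Let $g$ be as in Lemma 3.2, and let $\mathcal G$ be the sigma field generated by $G_1$ and $(G_\mu,\eta^\mu)_{\mu\in J}$. For $\nu\in K$ put

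$$Y_\nu=\frac{\operatorname{Av}(\eta^\nu\varphi(g))}{1-C}.$$

Given $\mathcal G$, the variable $\sqrt N\,Y_\nu$ is a sum of independent signs with coefficients $O(N^{-1/2})$. Its conditional variance is $\operatorname{Av}(\varphi(g)^2)/(1-C)^2$, which tends to $r$ by Lemma 3.2 and conditions (iii) and (iv).

Apply Theorem 1.1 conditionally on $\mathcal G$, with a fresh uniform variable for each $\nu\in K$, and put $G_\nu=\sqrt{r/N}\,Z$. Then

$$G_\nu=Y_\nu+o_P(N^{-1/2}). \tag{5}$$

Given $\mathcal G$, the pairs $(\eta^\nu,G_\nu)$, $\nu\in K$, are independent, and each $G_\nu$ has law $\mathcal N(0,r/N)$. Thus $G_1,\dots,G_p$ are independent and have the required laws.

**Step 2: the first equation.** Put

$$w_\mu=\operatorname{Av}(\eta^\mu),\qquad b=\sum_{\mu\in J}\eta^\mu w_\mu,\qquad e=d(G_1-m)+\sum_{\nu\in K}\eta^\nu G_\nu.$$

Lemma 3.3, applied to the sum in $b$ and, conditionally on $\mathcal G$, to the sum in $e$, gives

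$$\mathrm E\operatorname{Av}(b^2)=O(1),\qquad\mathrm E\operatorname{Av}(e^2)\to0. \tag{6}$$

Moreover $\operatorname{Av}(b)=\sum_{\mu\in J}w_\mu^2\to\alpha$, since this sum has mean $|J|/N$ and variance at most $2|J|/N^2$.

Consider $\psi(t)=\operatorname{Av}(\varphi(g+e+tb))-G_1$. By Lemma 3.2, condition (i), (4) and (6),

$$\psi(0)\to0,\qquad\psi'(0)\to\alpha C>0,\qquad|\psi''|\le\beta^2\operatorname{Av}(b^2).$$

Taylor's formula and Markov's inequality show that, for each $\epsilon>0$, we have $\psi(-\epsilon)<0<\psi(\epsilon)$ with probability at least $1-O(\epsilon)-o(1)$.

Let $\delta$ be the zero of $\psi$ nearest to the origin, taking the positive one in a tie and $\delta=0$ if there is none. Since $\epsilon$ is arbitrary, $\delta\to0$, and $\psi(\delta)=0$ with probability tending to one. Define

$$m_\nu=G_\nu\quad(\nu\notin J),\qquad m_\mu=G_\mu+\delta w_\mu\quad(\mu\in J).$$

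As $\mathrm Ew_\mu^2=1/N$, (a) holds. By (2), $F_\nu(\mathbf m)=\operatorname{Av}(\eta^\nu\varphi(g+e+\delta b))$. In particular $F_1(\mathbf m)-m_1=\psi(\delta)$, which gives (b).

**Step 3: the equations in $K$.** Fix $\nu\in K$ and remove its contribution from the field by setting

$$\tilde e=e-\eta^\nu G_\nu,\qquad h(t)=g+\tilde e+tb,\qquad A(t)=\operatorname{Av}(\eta^\nu\varphi(h(t))).$$

We have $\mathrm E\operatorname{Av}(\tilde e^2)\to0$ and $\delta\to0$, so $\operatorname{Av}(\varphi'(h(\delta)))\to C$ by (4), (6) and Lemma 3.2. Taylor's formula now gives

$$F_\nu(\mathbf m)=A(\delta)+G_\nu\operatorname{Av}(\varphi'(h(\delta)))+O(G_\nu^2)=A(\delta)+CG_\nu+o_P(N^{-1/2}). \tag{7}$$

The pattern $\eta^\nu$ is independent of $(g,\tilde e,b)$. For any random vector $u$ independent of $\eta^\nu$, we have $\mathrm E[\operatorname{Av}(\eta^\nu u)^2]=\mathrm E\operatorname{Av}(u^2)/N$. Taking $u=\varphi(g+\tilde e)-\varphi(g)$, and then $u=b\,\varphi'(h(t))$ for non-random $t$, yields

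$$\mathrm E\big(A(0)-(1-C)Y_\nu\big)^2=o(1/N),\qquad\sup_t\mathrm E|A'(t)|=O(N^{-1/2}).$$

On the event $|\delta|\le\epsilon$, whose probability tends to one, $|A(\delta)-A(0)|$ is at most $\int_{-\epsilon}^{\epsilon}|A'(t)|\,dt$. This integral has mean $O(\epsilon N^{-1/2})$. Since $\epsilon$ is arbitrary, $A(\delta)=(1-C)Y_\nu+o_P(N^{-1/2})$. Substituting in (7) and using (5), we obtain

$$F_\nu(\mathbf m)=(1-C)G_\nu+CG_\nu+o_P(N^{-1/2})=m_\nu+o_P(N^{-1/2}).$$

None of the bounds depends on $\nu\in K$, so (c) follows. $\square$

The proof does not use condition (ii). Any $s\ge0$ would do, because $\delta$ absorbs the fluctuation of $m_1$.

We turn to the storage capacity. At zero temperature, conditions (3) are reduced in [6, Equation (18)] to a single equation in $y=dm/\sqrt{2\alpha r}$, which can be written as

$$\sqrt{2\alpha}=H_d(y):=d\,\frac{\operatorname{erf}(y)}y-\frac2{\sqrt\pi}e^{-y^2}. \tag{8}$$

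As in [6], let $\alpha_c(d)$ be the supremum of the $\alpha$ for which (8) has a root $y>0$. The square law [6, Corollary 4.4] is a property of this equation alone. The proof below rearranges the comparison made there.

**Proposition 3.4** *For $d>1$, the critical loads of Equation (8) satisfy $\alpha_c(d)>d^2\alpha_c(1)$.*

*Proof.* The function $H_1(y)=\frac2{\sqrt\pi}\int_0^1(e^{-y^2u^2}-e^{-y^2})\,du$ is positive on $(0,\infty)$ and tends to zero at both ends, so it attains its maximum. We have $\alpha_c(d)=\frac12\sup_{y>0}H_d(y)^2$ and

$$H_d(y)=d\,H_1(y)+(d-1)\frac2{\sqrt\pi}e^{-y^2}>d\,H_1(y).\qquad\square$$

For $d\ge3$, the exact value $\alpha_c(d)=2(d-1)^2/\pi$ was found in [11].

## 4 A counterexample for the full system

The restriction on $K$ in Theorem 3.1 cannot be dropped. If independent overlaps with the asserted Gaussian laws solved all of (1), the law of large numbers would give

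$$m_1\to m,\qquad F_1(\mathbf m)\to m,\qquad\sum_{\nu\ge2}m_\nu^2\to\alpha r,\qquad\sum_{\nu\ge2}m_\nu F_\nu(\mathbf m)\to\alpha r. \tag{9}$$

Even these four limits can be impossible.

**Theorem 4.1** *For every $d\ge1$ there are $\alpha,\beta>0$ and a solution of (3) with $m>0$ for which no sequence of random vectors $\mathbf m$ satisfies (9). For these parameters, no exact solution of (1) has $m_1\to m$ and $\sum_{\nu\ge2}m_\nu^2\to\alpha r$, and the conclusion of Theorem 3.1 fails for $K=\{2,\dots,p\}$.*

The proof uses one fact about random matrices. Let $X$ be a $(p-1)\times N$ matrix of independent uniform signs, with $p/N\to\alpha$. Then the largest eigenvalue $\lambda_N$ of $XX^{\mathsf T}/N$ tends to $(1+\sqrt\alpha)^2$ [17]. We take $\eta^2,\dots,\eta^p$ as the rows of $X$. We also need an elementary inequality.

**Lemma 4.2** *Let $a>0$, $t=\tanh a$ and $c=t/(1-t^2)$. For every real $v$,*

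$$v\tanh(a+v)\le c\,\big(\tanh(a+v)-t\big)+e^{c^2/2}v^2.$$

*Proof.* Put $x=\tanh(a+v)$ and $D(v)=vx-c(x-t)$. Then $D(0)=D'(0)=0$ and

$$D''(v)=2(1-x^2)(1+cx-vx).$$

We have $vx=x\operatorname{artanh}x-ax\ge x^2-ax$, and $a<\frac12\sinh2a=c$. Using $1+y\le e^y$ twice,

$$D''(v)\le2e^{(a+c)x-2x^2}\le2e^{(a+c)^2/8}\le2e^{c^2/2}.$$

Taylor's formula gives the result. $\square$

*Proof of Theorem 4.1.* With $t$ and $c$ as in Lemma 4.2, fix $a>0$ so small that

$$t/a>e^{c^2/2}-t^2. \tag{10}$$

This is possible because the two sides are $1-a^2/3+O(a^4)$ and $1-a^2/2+O(a^4)$. For small $\sigma>0$, put

$$m=\mathrm E\tanh(a+\sigma z),\qquad q=\mathrm E\tanh^2(a+\sigma z),\qquad\beta=\frac a{dm}.$$

Define $s$ and $r$ by (ii) and (iv), and set $\alpha=\sigma^2/(\beta^2r)$. As $\sigma\to0$,

$$m=t-t(1-t^2)\sigma^2+O(\sigma^4),\qquad\frac1\beta\to\frac{dt}a,\qquad C\to\frac a{dc}<1,\qquad\alpha\to0.$$

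For small $\sigma$ these numbers are therefore well defined, with $m>0$. They satisfy (3), since $\beta dm=a$ and $\beta\sqrt{\alpha r}=\sigma$. Also $c(m-t)/\sigma^2\to-t^2$, so by (10) and $d\ge1$ we can fix $\sigma$ such that

$$\frac1\beta>\frac{c(m-t)}{\sigma^2}+e^{c^2/2}(1+\sqrt\alpha)^2. \tag{11}$$

Suppose that (9) holds. The crosstalk $g=\sum_{\mu\ge2}\eta^\mu m_\mu$ satisfies $\operatorname{Av}(g^2)\le\lambda_N\sum_{\nu\ge2}m_\nu^2$. Put $a_N=\beta dm_1$, so that $a_N\to a$, and let $t_N,c_N$ be the corresponding values of $t,c$. On the event $a_N>0$, apply Lemma 4.2 with $a_N$ and $v=\beta g_i$, and average over $i$. By (2),

$$\beta\sum_{\nu\ge2}m_\nu F_\nu(\mathbf m)\le c_N\big(F_1(\mathbf m)-t_N\big)+e^{c_N^2/2}\beta^2\lambda_N\sum_{\nu\ge2}m_\nu^2.$$

Letting $N\to\infty$ and dividing by $\sigma^2=\beta^2\alpha r$ contradicts (11). This rules out (9), and with it the exact solutions in the statement.

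Finally, suppose that (a)–(c) of Theorem 3.1 hold with $K=\{2,\dots,p\}$. The first three limits in (9) are immediate. For the fourth, let $B$ be the set of $\nu\ge2$ with $\sqrt N|F_\nu-m_\nu|>\epsilon$. By Cauchy–Schwarz and (c),

$$\mathrm E\sum_{\nu\in B}m_\nu^2\le\frac{\sqrt3\,r}N\sum_{\nu\ge2}\Pr(\nu\in B)^{1/2}\to0.$$

Since $\sum_{\nu\ge2}F_\nu^2\le\lambda_N$, the indices in $B$ contribute a vanishing amount to $\sum_{\nu\ge2}m_\nu(F_\nu-m_\nu)$. The other indices contribute at most $\epsilon\,(\frac pN\sum_{\nu\ge2}m_\nu^2)^{1/2}$ in absolute value. As $\epsilon$ is arbitrary, the fourth limit holds, and we again have a contradiction. $\square$

The source of the failure can be seen directly. For an exact solution satisfying (9) with $r>0$, Equation (2) gives $\operatorname{Av}(g\,\varphi(g))\to\alpha r$. If the empirical distribution of the $g_i$ tended to $\mathcal N(0,\alpha r)$, Gaussian integration by parts would give the limit $C\alpha r$ instead, and $C\ne1$. Thus the crosstalk of such a solution is not Gaussian across the nodes.

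In [6, Lemma 4.3], Gaussian crosstalk is inferred from the laws of the overlaps alone. That inference is valid when the overlaps are independent of each other and of the patterns, as in Lemma 3.2, but the overlaps of a solution depend on the patterns. This is the reaction effect described in [13, 15]. In our proof it appears as the term $n^2/N^2$ in Lemma 3.3, which is negligible precisely when $n=o(N)$.

## 5 Conclusion

Under the four self-consistency conditions, independent Gaussian overlaps solve any $o(N)$ of the mean field equations up to $o(1/\sqrt N)$. The proof needs two second moment bounds, Taylor's formula and the central limit theorem for random signs. The corresponding claim for the full system fails at some parameters for every degree.

The square law holds for the capacity defined by Equation (8). We make no claim that this quantity equals the retrieval threshold of the network dynamics. A version of the theorem covering all $p$ overlaps would have to change either the mean field equations, for instance by including the reaction term of [13], or the self-consistency conditions, as in [15].
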